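# A short proof, and a correction, of the limit weights theorem for combined estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kotlyarova and Zinde-Walsh (2006) describe the weights that minimize the asymptotic mean squared error (AMSE) of a combination of estimators with different rates, when the AMSE matrix is invertible or has rank one. We prove their theorem in a few lines, without inverting that matrix, under two conditions that their proof uses but their statement omits. Examples show that the statement is false if either condition is dropped. The same argument gives the correct weights for every invertible AMSE matrix, known or consistently estimated.

JEL code C14

Key words: combined estimator, optimal weights, mixed convergence rates

## 1 Introduction

When smoothness is unknown, so is the bandwidth that makes a kernel estimator converge fastest. Kotlyarova and Zinde-Walsh (2006), henceforth KZW, therefore combine several estimators with weights that minimize AMSE. Their main result, Theorem 2, has two parts. With an invertible AMSE matrix, the weights are asymptotically those that would be optimal if only the fastest estimators were available. With a matrix of rank one, the weights cancel the leading bias. Their Theorem 3 makes the same claims for estimated AMSE.

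For the first part KZW solve for all the weights, find the order of each block of the AMSE matrix and of its partitioned inverse, and substitute. We avoid that calculation. The optimal combination is at least as good as one fast estimator used alone, and this forces the slow weights to zero. The fast weights are then read off from their own first-order conditions.

The original proof asserts that the entries linking fast and slow estimators are negligible, and that weights cancelling the bias exist. Neither follows from the stated assumptions. Our Theorem 1 is their theorem with these two conditions made explicit. Our Theorem 2 removes the first condition, so it proves their formula in every case where that formula is true. It also covers estimated AMSE; in the rank one case this requires bounded weights and separated biases.

The combined estimator was developed further by Kotlyarova and Zinde-Walsh (2007) and Schafgans and Zinde-Walsh (2010), and is surveyed by Kotlyarova, Schafgans and Zinde-Walsh (2021). We have not examined the proofs in those papers; the original proof of the theorem is the only one known to us. Lavancier and Rochet (2016) address the related problem of bounding the distance between the estimated and the optimal combination. Our ingredients are familiar. The weight formula goes back to Bates and Granger (1969). Bounding a weight by comparison with a single good candidate is a standard device in model averaging, e.g. Zhang and Liu (2019). The bias cancellation is the generalized jackknife of Schucany, Gray and Owen (1971).

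## 2 Combinations of estimators with different rates

### 2.1 Notation and assumptions

Let $b_1,\dots,b_J$ estimate $\beta\in\mathbb R^k$ from a sample of size $n$, at non-random positive rates $r_j\to\infty$.

**Assumption 1.** For some $p$ with $1\le p\le J$, the ratio $r_j/r_1$ is bounded away from zero and infinity if $j\le p$ (*fast* estimators), and tends to zero if $j>p$ (*slow* estimators).

**Assumption 2.** The vectors $r_j(b_j-\beta)$ converge jointly in distribution to vectors $Z_j$ with $0<E\|Z_j\|^2<\infty$, means $A_j$ and covariance matrices $\Gamma_{ij}$.

Both follow from the assumptions and the ordering of rates in KZW, whose class $E_1$ is our set of fast estimators. We do not need Gaussian limits.

Put $m_{ij}=EZ_i'Z_j=A_i'A_j+\operatorname{tr}\Gamma_{ij}$. The matrix $M=\{m_{ij}\}$ is non-negative definite and does not depend on $n$. A *weight vector* is any $a\in\mathbb R^J$ with $\iota'a=1$, where $\iota$ is a conformable vector of ones. The AMSE of $\sum a_jb_j$, as defined in equations (1) and (2) of KZW, is $a'Da$ with

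$$D=W^{-1}MW^{-1},\qquad W=\operatorname{diag}(r_1,\dots,r_J).\tag{1}$$

Let $a_n$ be a weight vector that minimizes $a'Da$. If $D$ is invertible it is positive definite, so $a_n$ exists and is unique.

Matrices are partitioned into a fast block, indexed by 1, and a slow block, indexed by 2. Terms involving the slow block are omitted if $p=J$. The $j$th coordinate vector is $e_j$, and for positive definite $B$ we write

$$w(B)=\frac{B^{-1}\iota}{\iota'B^{-1}\iota}.$$

### 2.2 The statement to be proved

In case (a) of KZW's Theorem 2, $D$ is invertible and the conclusion is

$$a_n=\begin{pmatrix}w(D_{11})\\0\end{pmatrix}+o(1).\tag{2}$$

In case (b), $D$ has rank one and the conclusion is that $a_n$ lies within $o(1)$ of a solution of

$$a'Da=0,\qquad \iota'a=1.\tag{3}$$

Both $w(D_{11})$ and the solutions of (3) may vary with $n$.

The original proof of (a) takes the $(i,j)$ entry of $D$ to be $o(r_i^{-1}r_j^{-1})$ whenever the two rates are not equivalent. This entry is $m_{ij}/(r_ir_j)$ with $m_{ij}$ constant, so it must then be zero. In particular $D_{12}=0$.

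The original proof of (b) takes (3) to be solvable. This requires that the entries of $D$ are not all equal, since otherwise $a'Da$ equals their common positive value for every weight vector.

## 3 Optimal weights

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(a) If $D$ is invertible and $D_{12}=0$, then (2) holds.*

*(b) For each $n$ at which $D$ has rank one and its entries are not all equal, (3) has solutions, and they are exactly the minimizing weight vectors.*

**Proof.**

(a) Let $\lambda>0$ be the smallest eigenvalue of $M$. Since $a_n$ is at least as good as $e_1$, (1) gives

$$\lambda\sum_j\Big(\frac{a_{nj}}{r_j}\Big)^2\le a_n'Da_n\le\frac{m_{11}}{r_1^2}.\tag{4}$$

Hence $a_{nj}=O(r_j/r_1)$. So the slow weights tend to zero, and the vector $u$ of fast weights is bounded, with $\iota'u\to1$.

Moving weight from one fast estimator to another cannot lower the AMSE, so the first $p$ entries of $Da_n$ are equal. As $D_{12}=0$, these entries form the vector $D_{11}u$. Thus $u$ is a multiple of $D_{11}^{-1}\iota$, and for large $n$

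$$w(D_{11})=u/\iota'u=u+o(1).$$

(b) Write $D=dd'$ and choose $i,j$ with $d_i\ne d_j$. The weight vector

$$a^0=\frac{d_je_i-d_ie_j}{d_j-d_i}\tag{5}$$

has $d'a^0=0$. So the minimum of $a'Da=(d'a)^2$ is zero, and the minimizers are the solutions of (3). ■

**Remarks.** The slow estimators enter only through (4), so there is no need to sort them by rate. Inequality (4) does not use $D_{12}=0$. Part (b) is the observation made by KZW, with a solution written out.

KZW assume $\Gamma_{ij}=0$ for non-equivalent rates. In their setting $D_{12}=0$ therefore means $A_i'A_j=0$ for fast $i$ and slow $j$. This holds, for instance, when the fast estimators are asymptotically unbiased.

**Examples.** Neither condition can be dropped. Take $k=1$.

(a) Let $\xi_1,\xi_2$ be independent standard normal variables, $\delta=n^{-1/5}$, and

$$b_1=\beta+\delta^2(1+\xi_1),\qquad b_2=\beta+\delta^2\xi_2,\qquad b_3=\beta+\delta.$$

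The rates are $r_1=r_2=\delta^{-2}$ and $r_3=\delta^{-1}$. The estimators are of KZW's types A1(2), A1(3) and A1(1), and

$$r_1^2D=\begin{pmatrix}2&0&\delta^{-1}\\0&1&0\\ \delta^{-1}&0&\delta^{-2}\end{pmatrix}$$

is invertible. Their case (a) allows one estimator of type A1(1), so all its stated hypotheses hold. This matrix maps $(1-\delta,\,1,\,2\delta^2-\delta)'$ to $\iota$, and therefore

$$a_n=\frac{(1-\delta,\,1,\,2\delta^2-\delta)'}{2-2\delta+2\delta^2}\to\Big(\frac12,\frac12,0\Big)'.$$

Formula (2) would give $(1/3,2/3,0)'$. The vanishing weight on $b_3$ is enough to cancel the bias of $b_1$, which makes $b_1$ as useful as $b_2$.

(b) Let $r\to\infty$, $b_1=\beta+r^{-1}$ and $b_2=\beta+r^{-1}+r^{-2}$. Both are of type A1(1) with rate $r$. Then $D=r^{-2}\iota\iota'$ has rank one, but (3) has no solution.

## 4 General biases and estimated AMSE

We now drop the condition $D_{12}=0$ and allow $D$ to be estimated, under the consistency condition of KZW.

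**Assumption 3.** $\hat D$ is a symmetric random matrix with $W(\hat D-D)W\to_p0$.

Let $\hat a$ be a weight vector that minimizes $a'\hat Da$. The choice $\hat D=D$ is allowed and gives $a_n$. Write $r_*=\min_jr_j$.

**Theorem 2** *Let Assumptions 1, 2 and 3 hold.*

*(a) If $D$ is invertible, then $\hat a$ exists and is unique with probability approaching one, and*

$$\hat a=\begin{pmatrix}w(S)\\0\end{pmatrix}+o_p(1),\qquad S=D_{11}-D_{12}D_{22}^{-1}D_{21}.$$

*(b) Let $D=dd'$, with $r_*\max_{i,j}|d_i-d_j|$ bounded away from zero. If $\hat a$ exists with probability approaching one and $\hat a=O_p(1)$, then its distance from the set of solutions of (3) is $o_p(1)$.*

**Proof.**

(a) We have $\hat M=W\hat DW\to_pM$. With probability approaching one its smallest eigenvalue exceeds $\lambda/2$, and then $\hat a$ exists and is unique. Put $x=r_1W^{-1}\hat a$ and $\mu=x'\hat Mx=r_1^2\hat a'\hat D\hat a$. Comparison with $e_1$ gives

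$$\tfrac{\lambda}{2}\|x\|^2\le\mu\le\hat m_{11},$$

so $x$ and $\mu$ are $O_p(1)$. Hence the slow weights are $o_p(1)$, and the vector $\hat u$ of fast weights is $O_p(1)$, with $\iota'\hat u\to_p1$.

No transfer of weight lowers the criterion, so all entries of $\hat D\hat a$ are equal. Their common value is $\hat a'\hat D\hat a$, which means that $\hat Mx=\mu W\iota/r_1$. Split $x$ into fast and slow parts $x_{(1)},x_{(2)}$ and replace $\hat M$ by $M$:

$$\begin{aligned}
M_{11}x_{(1)}+M_{12}x_{(2)}&=\mu W_{11}\iota/r_1+o_p(1),\\
M_{21}x_{(1)}+M_{22}x_{(2)}&=o_p(1).
\end{aligned}$$

Eliminating $x_{(2)}$ gives $Hx_{(1)}=\mu W_{11}\iota/r_1+o_p(1)$, where

$$H=M_{11}-M_{12}M_{22}^{-1}M_{21}=W_{11}SW_{11}$$

is constant and positive definite. Multiply by the bounded matrix $r_1^{-1}W_{11}H^{-1}$ to obtain

$$\mu r_1^{-2}S^{-1}\iota=\hat u+o_p(1).$$

Dividing each side by the sum of its entries yields $w(S)=\hat u+o_p(1)$.

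(b) Choose $i,j$ to maximize $|d_i-d_j|$. Since $r_*d$ is bounded, so is $a^0$ in (5). Assumption 3 gives $r_*^2(\hat D-D)\to_p0$, and therefore

$$r_*^2(d'\hat a)^2=r_*^2\,\hat a'\hat D\hat a+o_p(1)\le r_*^2\,a^{0\prime}\hat Da^0+o_p(1)=o_p(1).$$

Thus $t=d'\hat a/(d_i-d_j)$ is $o_p(1)$, and $\hat a-t(e_i-e_j)$ solves (3). ■

**Remarks.** If $D_{12}=0$ then $S=D_{11}$, and part (a) is the invertible case of KZW's Theorem 3. Taking $\hat D=D$ shows that, for invertible $D$, formula (2) holds if and only if $w(S)-w(D_{11})\to0$. In particular it holds whenever there is only one fast estimator.

The correction does not affect the claim that, for invertible $D$, the combination attains the best individual rate. Indeed, in part (a),

$$r_1\Big(\sum_j\hat a_jb_j-\beta\Big)=\sum_jx_j\,r_j(b_j-\beta)=O_p(1).$$

In part (b), given $\hat a=O_p(1)$, separation of the $d_j$ is also necessary. The conclusion supplies a bounded sequence of solutions $a$ of (3). If $r_l=r_*$, these satisfy

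$$0<\sqrt{m_{ll}}=r_*\Big|\sum_ja_j(d_l-d_j)\Big|\le\Big(\sum_j|a_j|\Big)\,r_*\max_{i,j}|d_i-d_j|.$$

**Example.** KZW's Theorem 3 does not assume bounded weights, but its rank one case can fail without them. Take $k=1$, a common rate $r$, and $b_j=\beta+j/r$ for $j=1,2,3$. Then $M=AA'$ with $A=(1,2,3)'$. The vector $v=(1+n,-2n,n)'$ satisfies $\iota'v=A'v=1$. Estimate the biases and covariances so that

$$r^2\hat D=\hat A\hat A'+\frac1n\Big(I-\frac{vv'}{\|v\|^2}\Big),\qquad \hat A=A-\frac{v}{\|v\|^2}.$$

Assumption 3 and the separation condition hold. The matrix $\hat D$ is non-negative definite with null space spanned by $v$, so $\hat a=v$. Every solution of (3) has $A'a=0$, and so lies at distance at least $1/\sqrt{14}$ from $\hat a$.
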